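\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Si}{\Sigma}
\newcommand{\vp}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\conv}{\operatorname{conv}}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{On the local maxima of extreme Rademacher tails\\ and the Ackermann function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tail at $x>0$ of a normalized sum of $n$ independent Rademacher random variables is considered as a function of the weights. It is shown that, for fixed $n-x^2$, all but boundedly many weights of any strict local maximizer equal $\pm1/x$, and that the best bound for $n-x^2=4k$ grows with the integer $k$ like the Ackermann function. The values of $n-x^2$ at which strict local maxima occur form a well-ordered set of type $\omega^{\omega^\omega}$. For fixed $n-x^2\ge8$ and large $n$, it is determined exactly when equal weights are globally optimal.
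\end{abstract}

{\small
\noindent\emph{AMS subject classifications:} Primary 60E15; secondary 52A35, 05D05, 06A07.

\noindent\emph{Keywords:} tail probabilities, Rademacher random variables, smallest enclosing balls, Helly numbers, Ackermann function.
}

\bigskip

For $n\ge2$, write $\Si_n$ for the unit sphere in $\R^n$ and $\vp$ for a vector of $n$ independent Rademacher random variables. For $x\in(0,\sqrt n\,]$, put
\[
M_n(x):=\max_{a\in\Si_n}\P(a\cdot\vp\ge x)\quad\text{and}\quad
M_n^=(x):=\max_{1\le j\le n}\P\big(e^{(j)}\cdot\vp\ge x\big),
\]
where $e^{(j)}$ has $j$ coordinates equal to $1/\sqrt j$ and the others equal to $0$. Several sharp bounds on $M_n(x)$ that do not involve $n$ are known; see e.g.\ \cite{pin-asymp,BD,KK}. Much less is known about the maximizing weights. Zhubr \cite{zhubr} showed that $M_n(x)$ may exceed $M_n^=(x)$. Pinelis \cite{pin} showed that it may even exceed $\sup_m M_m^=(x)$, contrary to a conjecture attributed to Edelman.

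All these counterexamples, as presented in \cite{pin}, have the same form. Let us say that $a\in\Si_n$ is a \emph{peak at level $x$} if it is a strict local maximizer of $b\mapsto\P(b\cdot\vp\ge x)$ on $\Si_n$, and let us call
\[
r:=(n-x^2)/4
\]
its \emph{defect}. The following three facts will be clear from Lemma~\ref{lem:peak}. Wherever the step function $M_n$ jumps, every maximizer is a peak. The vector $e^{(n)}$ is a peak at each positive atom of $e^{(n)}\cdot\vp$. Finally, if $a\in\Si_n$ is a peak at level $u$, then
\begin{equation}\label{eq:ext}
(ua,1)/x\in\Si_{n+1}\quad\text{is a peak at level}\quad x:=\sqrt{1+u^2},
\end{equation}
with the same defect. The examples of Zhubr and Pinelis are obtained by applying \eqref{eq:ext} once to $e^{(m)}$ at level $(m-2)/\sqrt m$. Thus they have defect $1-1/m$, and their last weight is $1/x$. It is pointed out in \cite{pin} that this value of the last weight is not accidental.

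Is the weight $1/x$ in fact unavoidable, once the dimension is large compared with the defect? And which defects come after the numbers $1-1/m$? We shall see that the answer to the first question is yes, but that ``large'' has to be understood in a rather extreme sense.

Let $\nu(r)$ be the supremum, over all peaks of defect $r$ in all dimensions, of the number of weights different from $\pm1/x$, with $\sup\emptyset:=0$. Let $\cR$ be the set of the defects of all peaks, and let
\[
\gamma(r):=\inf\{s-r\colon s\in\cR,\ s>r\}
\]
be the gap in $\cR$ to the right of $r$. Our arguments also apply to a purely geometric quantity. Let $h(r)$ be the least $h\in\N:=\{1,2,\dots\}$ such that, for every $n$, a subset of $\{0,1\}^n$ lies in a Euclidean ball of radius $\sqrt r$ whenever each of its subsets with at most $h$ points does.

Recall the Ackermann hierarchy:
\[
A_1(t):=2^t\quad\text{and}\quad A_{j+1}(t):=A_j^{\circ t}(1)\qquad(j,t\in\N),
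\]
where $f^{\circ t}$ is the $t$th iterate of $f$. For instance, $A_2(t)$ is a tower of $t$ twos.

\begin{theorem}\label{th:ack}
Let $f$ be any one of the functions $\nu$, $1/\gamma$, $h$. Then $f(r)$ is finite for every rational $r\ge0$. For all integers $k\ge3$ and $N\ge1$,
\begin{equation}\label{eq:ack}
A_{k-1}(N)\le f\big(k-\tfrac1N\big)\le A_{k-1}(60N),
\end{equation}
and the upper bound holds for $f(r)$ whenever $0\le r<k$ and $Nr$ is an integer. For all integers $k\ge2$,
\begin{equation}\label{eq:ack-int}
A_{k-1}(k)\le f(k)\le A_k(60).
\end{equation}
\end{theorem}

In particular, $\nu(k)$ has no primitive recursive bound. As a concrete instance, for all large $n$ every peak at level $x=\sqrt{n-12}$ has a weight $\pm1/x$; yet the proof will show that this fails for some $n>2^{2^{380}}$.

The levels of peaks are dense in $(0,\infty)$, as the vectors $e^{(n)}$ already show. The defects behave quite differently.

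\begin{theorem}\label{th:order}
The set $\cR$ consists of rational numbers and is well ordered. For each $k\in\N$, the order type of $\cR\cap[0,k)$ is $\omega^{\omega^{k-1}}$. Hence the order type of $\cR$ is $\omega^{\omega^\omega}$.
\end{theorem}

Consequences for $M_n$ itself are given in Theorem~\ref{th:M}, at the end of this note.

The earlier result closest to the statement about $h$ appears to be that of Alon, Jin and Sudakov \cite{AJS}: if $r$ is an integer and the center of the ball must itself lie in $\{0,1\}^n$, then the corresponding Helly number is $2^{r+1}$. For arbitrary centers, dimension-free statements are known when the radius may be slightly enlarged \cite{BC,ABMT}. The points $xa$ corresponding to peaks also arise in the study of critical states of $n$ qubits \cite{MS}. By \eqref{eq:dual} below, the numbers in $2\cR$ are maxima of integer quadratic forms on a simplex. Such maxima occur as Tur\'an densities of multigraphs, which are well ordered for edge multiplicities at most $2$, but not when multiplicity $4$ is allowed; see \cite{HLR} and references therein. Another well-ordered set of rational numbers with a large order type and very small gaps is that of the fusible numbers \cite{ENX}.

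To prove the theorems, we shall restate them in terms of balls. The first two lemmas are standard. Let $\|\cdot\|$ denote the Euclidean norm and $\one:=(1,\dots,1)$.

\begin{lemma}\label{lem:dual}
For any finite nonempty collection of points $v_g\in\R^n$ and numbers $j_g$,
\begin{equation}\label{eq:dual}
\min_{z\in\R^n}\max_g\big(\|v_g-z\|^2+j_g\big)=\max_\mu Q(\mu),
\end{equation}
where $\mu$ runs over the probability vectors and
\[
Q(\mu):=\tfrac12\sum_{g,g'}\mu_g\mu_{g'}\big(\|v_g-v_{g'}\|^2+j_g+j_{g'}\big).
\]
The function $Q$ is concave. For any maximizing $\mu$, the only minimizer is $z=\sum_g\mu_gv_g$, and $\mu$ is carried by the indices $g$ attaining the inner maximum at this $z$.
\end{lemma}

\begin{proof}
The minimum over $z$ of $\sum_g\mu_g(\|v_g-z\|^2+j_g)$ equals $Q(\mu)$ and is attained only at $\sum_g\mu_gv_g$. So $Q$ is concave, and \eqref{eq:dual} follows from the minimax theorem. For optimal $z$ and $\mu$ one then has
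\[
Q(\mu)\le\sum_g\mu_g\big(\|v_g-z\|^2+j_g\big)\le\max_g\big(\|v_g-z\|^2+j_g\big)=Q(\mu),
\]
which gives the remaining assertions.
\end{proof}

\begin{lemma}\label{lem:den}
Let $H\ge1$, and let $G$ be a symmetric $m\times m$ matrix with integer entries in $[0,H]$. Then the maximum $\lambda$ of $\mu\cdot G\mu$ over the probability vectors $\mu$ is rational, with denominator at most $(2mH)^m$.
\end{lemma}

\begin{proof}
As in \cite{MoS}, take a maximizer $\mu$ with the smallest support, and delete the indices outside this support. Then $G\mu=\lambda\one$ and $\one\cdot\mu=1$. This linear system for $(\mu,\lambda)$ is nonsingular. Otherwise, $Gv$ would be a multiple of $\one$ for some $v\ne0$ with $\one\cdot v=0$; the form would then be constant on the line $\mu+\R v$, and the support could be reduced. The determinant of the system is at most $(m+1)!\,H^m\le(2mH)^m$ in absolute value, and it remains to use Cramer's rule.
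\end{proof}

\begin{lemma}\label{lem:peak}
Let $a\in\Si_n$, $x>0$, and $\cE:=\{v\in\{-1,1\}^n\colon a\cdot v\ge x\}$. Then $a$ is a peak at level $x$ if and only if $xa\in\conv\cE$. If it is not a peak, then some $b_0\in\Si_n$ satisfies $b_0\cdot v>x$ for all $v\in\cE$.
\end{lemma}

\begin{proof}
For $b$ near $a$, one has $b\cdot v<x$ for all sign vectors $v\notin\cE$. So $a$ is a peak exactly when no other unit vector $b$ near $a$ satisfies $b\cdot v\ge x$ on $\cE$. If $xa\in\conv\cE$, these inequalities imply $b\cdot a\ge1$, that is, $b=a$. If $xa\notin\conv\cE$, then $\conv\cE$ misses the closed ball of radius $x$ about $0$, and $b_0$ exists by separation. The strict inequalities $b\cdot v>x$ on $\cE$ then hold for $b=(a+tb_0)/\|a+tb_0\|$ with any $t\in(0,1)$, and for all unit vectors close enough to this $b$. Hence $a$ is not a peak.
\end{proof}

From now on, a set $S\subseteq[n]:=\{1,\dots,n\}$ is identified with its indicator vector, so that
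\begin{equation}\label{eq:id}
\|S-z\|^2=\|P-z\|^2+\sum_{i\in S\setminus P}(1-2z_i)\quad\text{for } P\subseteq S.
\end{equation}
Let $B(z,r)$ denote the family of all $S\subseteq[n]$ with $\|S-z\|^2\le r$. For a nonempty family $\cF$, let $\rho(\cF)$ be the squared radius of the smallest ball containing $\cF$, and call the center $y$ of this ball the center of $\cF$. By Lemma~\ref{lem:dual}, $y\in\conv\cF$ and
\begin{equation}\label{eq:var}
\rho(\cF)=\max_{z\in\conv\cF}\sum_iz_i(1-z_i)=\sum_iy_i(1-y_i)=\frac{n-\|\one-2y\|^2}4.
\end{equation}
Increasing $n$ leaves $\rho(\cF)$ unchanged and appends zeros to $y$.

Put $v=\one-2S$, $y=(\one-xa)/2$, and $r=(n-x^2)/4$. Then the inequality $a\cdot v\ge x$ is the same as $\|S-y\|^2\le r$, with the same cases of equality. The condition $xa\in\conv\cE$ means that $y$ is a convex combination of sets at squared distance exactly $r$ from $y$. By Lemma~\ref{lem:dual}, this says that the family $B(y,r)$ is nonempty, has center $y$, and has $\rho=r$. Conversely, by \eqref{eq:var}, the center of any $\cF$ with $\rho(\cF)<n/4$ corresponds in this way to a peak of defect $\rho(\cF)$. Also, $a_i\ne\pm1/x$ if and only if $y_i$ is \emph{fractional}, that is, not $0$ or $1$.

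Thus, $\cR$ is the set of all values of $\rho(\cF)$, and $\nu(r)$ is the supremum of the number of fractional coordinates of the center of a family with $\rho(\cF)=r$. Moreover,
\begin{equation}\label{eq:M}
2^nM_n\big(\sqrt{n-4r}\,\big)=\max\big\{|\cF|\colon\cF\subseteq2^{[n]},\ \rho(\cF)\le r\big\}\quad\text{for } n>4r.
\end{equation}

Large peaks can be built from two operations. If all members of $\cH$ have exactly $k\ge1$ elements, then \eqref{eq:var} gives
\[
\rho(\cH)=k-\frac1{\tau(\cH)},\quad\text{where}\quad\frac1{\tau(\cH)}:=\min_{z\in\conv\cH}\|z\|^2,
\]
and the minimizer is the center. Put $\tau(\emptyset):=0$. The \emph{sum} of two such families, with the same $k$, is their union on disjoint ground sets. If they have values $\tau',\tau''$ and centers $y',y''$, then the sum has value $\tau'+\tau''$ and center $(\tau'y',\tau''y'')/(\tau'+\tau'')$. The \emph{cone} over a family is obtained by adding one new element to all its members. This replaces $y$ by $(y,1)$, and $\tau$ by $1-1/(1+\tau)$. Up to a sign, the cone is just operation \eqref{eq:ext}.

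These are the rules for conductances in parallel and in series; cf.\ \cite{duffin}. The idea is to approach an integer by a sum of cones, choosing each cone so that it leaves a very small remainder. For $k=2$ this is Sylvester's expansion $1=\frac12+\frac13+\frac17+\frac1{43}+\cdots$. For larger $k$, each term can use the whole construction for $k-1$.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:ack}]
For all $k,N\in\N$ we define a family $\cH_k(N)$ of $k$-sets and an integer $F_k(N)$ such that
\begin{equation}\label{eq:H}
\tau\big(\cH_k(N)\big)=N-1+\frac1{F_k(N)},\qquad
\tau(\cH)\le N-1\ \text{ for all }\cH\subsetneq\cH_k(N).
\end{equation}
Let $\cH_1(N)$ consist of $N$ singletons, and let $F_1(N):=1$. Given $\cH_k$ and $F_k$, put
\[
q_0:=1,\qquad q_{j+1}:=q_j\big(q_jF_k(q_j)+1\big),\qquad F_{k+1}(N):=q_N,
\]
and let $\cH_{k+1}(N)$ be the sum of the cones over $\cH_k(q_0),\dots,\cH_k(q_{N-1})$. Since
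\[
\frac1{1+\tau(\cH_k(q_j))}=\frac1{q_j}-\frac1{q_{j+1}},
\]
the equality in \eqref{eq:H} follows by telescoping. If a member of $\cH_k(q_j)$ is deleted, then the left-hand side here becomes at least $1/q_j$. So $\tau(\cH_{k+1}(N))$ drops by at least $1/q_{j+1}\ge1/q_N$, which proves the inequality in \eqref{eq:H}.

One has $q_{j+1}\ge2q_j$ and $q_{j+1}\ge F_k(q_j)$. Hence, by induction,
\[
F_k(N)\ge A_{k-1}(N)\quad\text{for } k\ge2.
\]
Also, $F_k$ is nondecreasing, $F_k(1)=k$, and $|\cH_k(N)|\ge N$.

Now let $k\ge2$ and $r=k-1/N$. By \eqref{eq:H},
\[
r<\rho\big(\cH_k(N+1)\big)\le r+1/F_k(N+1),
\]
whereas every nonempty proper subfamily of $\cH_k(N+1)$ has $\rho\le r$. Since $\cH_k(N+1)$ contains a cone over $\cH_{k-1}(F_k(N))$, it follows that
\[
1/\gamma(r)\ge F_k(N+1)\ge F_k(N)\quad\text{and}\quad h(r)\ge|\cH_k(N+1)|\ge F_k(N).
\]

Next, let $\cH_1^*(N):=\cH_1(N)$, and for $k\ge2$ let $\cH_k^*(N)$ be the sum of $\cH_k(N)$ and the cone over $\cH^*_{k-1}(F_k(N)-1)$. By induction, $\tau(\cH_k^*(N))=N$, so that $\rho(\cH_k^*(N))=r$. The ground set of $\cH_k^*(N)$ always has at least $N$ elements, and hence at least $F_k(N)$ elements when $k\ge2$. For $k\ge2$, the rules for sums and cones show that all coordinates of the center on this ground set are fractional. Thus $\nu(r)\ge F_k(N)$, and the lower bound in \eqref{eq:ack} is proved.

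For \eqref{eq:ack-int}, apply the same argument with $(k+1,1)$ in place of $(k,N)$. Since $F_{k+1}(1)=k+1$, one has $F_{k+1}(2)\ge F_k(k+1)$; the family $\cH_{k+1}(2)$ contains a cone over $\cH_k(k+1)$; and $\cH^*_{k+1}(1)$ contains a cone over $\cH_k^*(k)$. So each of $1/\gamma(k)$, $h(k)$, $\nu(k)$ is at least $F_k(k)\ge A_{k-1}(k)$.
\end{proof}

The values of $F_2$ are $2,6,42,1806,\dots$, and so $F_3(2)=381$ and $F_3(3)>F_2(381)\ge2^{2^{380}}$. The family $\cH_4^*(1)$ is therefore the example mentioned after Theorem~\ref{th:ack}.

The upper bounds rest on the following statement.

\begin{proposition}\label{prop:main}
Let $k\ge3$ and $N\ge1$ be integers, let $r\in[0,k)$ be such that $Nr$ is an integer, and put $K:=A_{k-1}(49N+10)$. If $\rho(\cF)\le r+1/K$, then $\cF\subseteq B(z,r)$ for some $z\in[0,1]^n$ with at most $K$ fractional coordinates.
\end{proposition}

Let us begin with an observation valid for all $k,N\in\N$. Suppose that $\rho(\cF)\le k-\frac1{2N}$. By a symmetry of the cube, we may assume that the center of $\cF$ satisfies
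\begin{equation}\label{eq:sorted}
\tfrac12\ge y_1\ge\dots\ge y_n\ge0.
\end{equation}
Then $\sum_iy_i\le2k$ by \eqref{eq:var}, and $|S|\le4\|S-y\|^2\le4k$ for all $S\in\cF$. Put $d:=16k^2N$, so that $y_i<1/(8kN)$ for $i>d$. For $S\in\cF$, let $P:=S\cap[d]$ and $j:=|S\setminus[d]|$. By \eqref{eq:id},
\[
\|P-y\|^2+j\Big(1-\frac1{4kN}\Big)\le k-\frac1{2N}.
\]
Consequently,
\begin{equation}\label{eq:head}
j\le k-1,\qquad\text{and}\qquad\|P-y\|^2\le1-\frac1{4N}\ \text{ if } j=k-1.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Put $s:=\rho(\cF)$. Since $K\ge2N$, we have $s\le k-\frac1{2N}$, and the observation applies.

By a \emph{grouping} $\Pi$ we mean a partition of $\cF$ into nonempty groups $g$, each with a \emph{stem} $P_g$ and a \emph{type} $j_g\le k-1$, such that every member of $g$ consists of $P_g$ and exactly $j_g$ further elements. Let $\rho(\Pi)$ be the value of \eqref{eq:dual} for $v_g=P_g$ and these $j_g$. By Lemma~\ref{lem:den} it is rational; let $\Delta(\Pi)$ be its denominator. The minimizer $z$ in \eqref{eq:dual} is a convex combination of the stems. So $z$ lies in $[0,1]^n$ and has at most $4k|\Pi|$ nonzero coordinates, and $\cF\subseteq B(z,\rho(\Pi))$ by \eqref{eq:id}. It is therefore enough to find a grouping with $\rho(\Pi)\le r$ and $4k|\Pi|\le K$.

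Start by grouping the sets $S$ according to the stem $S\cap[d]$ and the type $|S\setminus[d]|$. This gives at most $k2^d\le L_0:=2^{17k^2N}$ groups. At most $8N$ of them have type $k-1$. Indeed, $m$ distinct sets whose sizes have the same parity are at mutual squared distances at least $2$. By \eqref{eq:dual} with uniform $\mu$, they have $\rho\ge1-1/m$. So \eqref{eq:head} allows at most $4N$ stems of type $k-1$ for each parity.

To \emph{split} a group $g$ of positive type means to choose in each of its members an element $i\notin P_g$, and to collect the members with the same $i$ into a new group, with stem $P_g\cup\{i\}$ and type $j_g-1$. We split groups, one at a time, for as long as
\begin{equation}\label{eq:go}
\rho(\Pi)>r\quad\text{and}\quad\rho(\Pi)-s\ge\tfrac12\big(\rho(\Pi)-r\big).
\end{equation}
The choices are made as follows. Write $\Delta=\Delta(\Pi)$. By \eqref{eq:go}, $\rho(\Pi)-s\ge1/(2N\Delta)$. By the definition of $\rho(\Pi)$, some group $g$ has $\|P_g-y\|^2+j_g\ge\rho(\Pi)$. For every member $S$ of this group, \eqref{eq:id} gives
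\[
2\sum_{i\in S\setminus P_g}y_i=\|P_g-y\|^2+j_g-\|S-y\|^2\ge\rho(\Pi)-s\ge\frac1{2N\Delta}.
\]
So $j_g\ge1$, and we may choose $i\in S\setminus P_g$ with $y_i\ge1/(4kN\Delta)$. Since $\sum_iy_i\le2k$, this splits $g$ into at most $8k^2N\Delta$ groups. The process stops, because $\cF$ is finite and types decrease. It remains to bound the final number of groups.

We first estimate the denominators. Let $L\ge L_0$, and suppose that $\Pi$ is obtained from a grouping $\Pi'$ with $|\Pi'|\le L$ by splitting only groups of type $1$, possibly none. We claim that
\begin{equation}\label{eq:den}
\Delta(\Pi)\le U^{6L\cdot16^L}\quad\text{for any } U\ge\max(L,|\Pi|).
\end{equation}
Each split group $g\in\Pi'$ has been replaced by groups $(g,i)$ of type $0$, with $i$ running over some set $I_g$. The sets $P_g$ and $I_g$, for $g\in\Pi'$, cut their union into at most $4^L$ cells, each of size at most $U$. Divide the groups of $\Pi$ into classes: each unsplit group is a class, and so is $\{(g,i)\colon i\in C\}$ for each split $g$ and each cell $C\subseteq I_g$. There are at most $m:=L4^L$ classes.

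The permutations of $[n]$ that preserve every cell act transitively on each class and leave $Q$ invariant. By concavity, $Q$ has a maximizer that is constant on each class. For such $\mu$, the value $Q(\mu)$ is a quadratic form in the total masses of the classes. Each entry of its matrix is an average, over a product of two classes, of numbers from $\frac12\mathbb Z\cap[0,4k]$. Multiplication by
\[
W:=2\prod_C|C|^2\le2U^{2\cdot4^L}
\]
makes all these entries integers. By Lemma~\ref{lem:den}, $\Delta(\Pi)\le W(8kmW)^m\le(8kmW)^{2m}$. Since $8kmW\le U^{3\cdot4^L}$, claim \eqref{eq:den} follows.

In the setting of \eqref{eq:den}, the number of groups after one more step is thus at most
\begin{equation}\label{eq:step}
U+8k^2N\Delta(\Pi)\le U^{32^L}.
\end{equation}
In particular, a single step of any type takes at most $L$ groups to at most $L^{32^L}\le A_1^{\circ3}(L)$ groups.

Call a sequence of consecutive steps a \emph{$j$-run} if it splits only groups of types at most $j$. We show by induction on $j$ that a $j$-run starting with at most $L$ groups, where $L\ge L_0$, ends with at most $A_j^{\circ3}(L)$ groups. (Such counting is familiar from bounds for Dickson's lemma; cf.\ \cite{FFSS}.)

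A $1$-run has at most $L$ steps. By \eqref{eq:step}, it ends with at most $L^{32^{L^2}}\le A_1^{\circ3}(L)$ groups. Next, a $(j+1)$-run creates no groups of type $j+1$. If it starts with at most $t$ such groups, then it consists of at most $t$ single steps and at most $t+1$ runs in which only types up to $j$ are split. So it ends with at most
\begin{equation}\label{eq:run}
A_j^{\circ(6t+3)}(L)
\end{equation}
groups. For $t=L$, since $L\le A_{j+1}(L)$, this is at most $A_{j+1}(7L+3)\le A_{j+1}^{\circ3}(L)$. The induction is complete.

The whole process is a $(k-1)$-run, to which \eqref{eq:run} applies with $j=k-2$, $t=8N$, and $L=L_0$. From the elementary inequalities $A_{k-1}(3)\ge2^{k+1}$ and $A_{k-1}(t+1)\ge2^{A_{k-1}(t)}$ one gets $A_{k-1}(N+3)\ge17k^2N$, whence $L_0\le A_{k-1}(N+4)$. So the final grouping $\Pi$ satisfies
\[
|\Pi|\le A_{k-2}^{\circ(48N+3)}\big(A_{k-1}(N+4)\big)=A_{k-1}(49N+7)=:U.
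\]
By \eqref{eq:step} with $L=U$, both $2N\Delta(\Pi)$ and $4k|\Pi|$ are at most $U^{32^U}\le A_{k-2}^{\circ3}(U)=K$.

Finally, \eqref{eq:go} fails for this $\Pi$. If $\rho(\Pi)>r$, it would follow that
\[
s-r>\tfrac12\big(\rho(\Pi)-r\big)\ge\frac1{2N\Delta(\Pi)}\ge\frac1K,
\]
contrary to the assumption. Hence $\rho(\Pi)\le r$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:ack}]
Let $k,N,r,K$ be as in Proposition~\ref{prop:main}. The proposition shows that $\cR$ has no points in $(r,r+1/K]$, so that $1/\gamma(r)\le K$. If $\rho(\cF)=r$, then the point $z$ in the proposition must be the center of $\cF$, and so $\nu(r)\le K$.

For $h$ we use Maurey's sampling argument. Suppose that $\rho(\cF)>r$, so that $\rho(\cF)>r+1/K$. Draw $m:=kK+1$ members of $\cF$ independently from a maximizing $\mu$ in \eqref{eq:dual}. The expected value of $Q$ at the empirical distribution is
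\[
(1-1/m)\,\rho(\cF)>r+1/K-k/m>r.
\]
So some subfamily with at most $m$ members has $\rho>r$, and $h(r)\le kK+1$. It remains to note that $kK+1\le2^K\le A_{k-1}(49N+11)\le A_{k-1}(60N)$. The upper bound in \eqref{eq:ack-int} is the case of $(k+1,1)$ in place of $(k,N)$.
\end{proof}

For Theorem~\ref{th:order} we need some facts on well partial orders, that is, partial orders in which every infinite sequence contains a term that is less than or equal to a later one. For such an order $X$, all linear extensions of subsets of $X$ are well orders, and their types have a maximum, denoted by $o(X)$. A finite product of well partial orders is again one, and its $o$ is the natural (Hessenberg) product of those of the factors. These results are due to de Jongh and Parikh \cite{dJP}. Further, for $m\in\N$ the finite lower sets of $\N^m$, ordered by inclusion, form a well partial order $D_m$, and $o(D_m)=\omega^{\omega^{m-1}}$ by a theorem of Altman and Weiermann \cite[Theorem~1.2]{AW}.

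\begin{proof}[Proof of Theorem~\ref{th:order}]
Rationality follows from Lemmas~\ref{lem:dual} and~\ref{lem:den}. Write $\alpha_k:=\omega^{\omega^{k-1}}$, and fix $k,N\in\N$. For each $s\in\cR\cap[0,k-\frac1{2N}]$ choose a family $\cF_s=B(y,s)$ with $\rho(\cF_s)=s$ whose center $y$ satisfies \eqref{eq:sorted}. By \eqref{eq:head}, its members have at most $k-1$ elements outside $[d]$. For $k=1$, this leaves only finitely many values of $s$.

Let $k\ge2$. For $P\subseteq[d]$ and $0\le j\le k-1$, let $C_s(P,j)\subset\N^{k-1}$ be the set of the vectors
\[
(i_1-d,\ i_2-i_1,\ \dots,\ i_j-i_{j-1},\ 1,\dots,1)
\]
with $d<i_1<\dots<i_j$ and $P\cup\{i_1,\dots,i_j\}\in\cF_s$. Decreasing a coordinate of such a vector moves some of the elements to the left. By \eqref{eq:id} and \eqref{eq:sorted}, this does not increase the distance to $y$. So $C_s(P,j)\in D_{k-1}$.

If $C_s(P,j)\subseteq C_{s'}(P,j)$ for all $P$ and $j$, then $\cF_s\subseteq\cF_{s'}$, and hence $s\le s'$. Thus $\cR\cap[0,k-\frac1{2N}]$ is isomorphic to a linear extension of a subset of the product of $k2^d$ copies of $D_{k-1}$. It is therefore well ordered, of type at most $\omega^{\omega^{k-2}\cdot k2^d}<\alpha_k$. Letting $N\to\infty$, we see that for every $k\in\N$ the set $\cR\cap[0,k)$ is well ordered, of type at most $\alpha_k$.

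For the reverse inequality, let $T_k$ be the set of the values of $\tau$ on nonempty families of $k$-sets. It is closed under addition, and the increasing map $\tau\mapsto k-1/\tau$ takes it into $\cR\cap[0,k)$. So its type is at most $\alpha_k$, and it is enough to prove equality. This is clear for $T_1=\N$.

Suppose that $T_k$ has type $\alpha_k$. Taking cones, we see that $T_{k+1}$ contains $V:=\{\tau/(1+\tau)\colon\tau\in T_k\}$. This subset of $(0,1)$ has supremum $1$. Each of its nonempty final segments has type $\alpha_k$, since $\alpha_k$ is a power of $\omega$. Let $Y\subseteq T_{k+1}$ have a limit order type $\beta$, and let $t^+$ denote the successor of $t$ in $Y$. For each $t\in Y$, the subset $(t^++V)\cap(t+1,t^++1)$ of $T_{k+1}$ has type $\alpha_k$. The intervals $(t+1,t^++1)$ are disjoint and ordered like $Y$. So $T_{k+1}$ has a subset of type $\alpha_k\beta$. Starting from $Y=V$, we obtain subsets of type $\alpha_k^m$ for all $m\in\N$, and $\sup_m\alpha_k^m=\alpha_{k+1}$.
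\end{proof}

What do these results say about the global maximum? They reduce its computation at a fixed defect to a finite problem. One can then find exactly when equal weights are optimal in high dimensions, for every defect $r\ge2$. Recall that the examples in \cite{pin,zhubr} described above all have $r<1$.

\begin{theorem}\label{th:M}
Fix a real $c\ge0$, and put $\ell:=\lfloor c/4\rfloor$, $\theta:=c-\lfloor c\rfloor$, and $x_n:=\sqrt{n-c}$. There are a polynomial $p_c$ of degree $\ell$ and a number $d_c$ such that the following holds for all large enough $n$.
\begin{enumerate}
\item[(i)] One has $M_n(x_n)=p_c(n)/2^n$, and this maximum is attained at a vector with at least $n-d_c$ equal weights.
\item[(ii)] If $c\ge8$, then $M_n(x_n)=M_n^=(x_n)$ if and only if $\theta<1/(\ell+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $r:=c/4$, and write $c=4\ell+m+\theta$ with $m\in\{0,1,2,3\}$.

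Let us first compute $M_n^=(x_n)$. Up to a permutation, a nonempty tail event of $e^{(n-j)}$ at $x_n$ is the family $\cK_{j,l}:=\{S\colon|S\setminus[j]|\le l\}$, where $l$ is the largest integer such that
\[
2l<n-j\quad\text{and}\quad j+4l-\frac{4l^2}{n-j}\le c.
\]
These conditions imply $j+2l\le c$, and so for large $n$ they amount to $j+4l\le c$. Since $|\cK_{j,l}|\sim2^jn^l/l!$, we get $2^nM_n^=(x_n)=|\cK_{m,\ell}|$ for large $n$.

By Theorem~\ref{th:order} and \eqref{eq:M}, a small enough increase of $c$ leaves all the values $M_n(x_n)$ unchanged. It also preserves $\ell$, $m$, and the truth or falsity of the inequality $\theta<1/(\ell+1)$. So we may assume that $c$ is rational.

By Proposition~\ref{prop:main}, there is then an integer $d_c\ge4$ such that, for large $n$, the maximum in \eqref{eq:M} is attained at a family $B(z,r)$ with
\[
\tfrac12\ge z_1\ge\dots\ge z_{d_c}\ge0\quad\text{and}\quad z_i=0\ \text{ for } i>d_c.
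\]
For any such $z$, identity \eqref{eq:id} gives
\[
|B(z,r)|=\sum_{P\subseteq[d_c]}\ \sum_{0\le j\le r-\|P-z\|^2}\binom{n-d_c}j.
\]
As $z$ varies, only finitely many polynomials in $n$ appear here. One of them, $p_c$, is the largest for all large $n$; fix a corresponding $z$. All these polynomials have degree at most $\ell$, and the one for the center $0$ has degree $\ell$. Hence $\deg p_c=\ell$. The family $B(z,r)$ is invariant under the permutations of the last $n-d_c$ coordinates, and hence so is its center. The corresponding peak attains $M_n(x_n)$, which proves (i).

Suppose next that $\theta\ge1/(\ell+1)$. Consider the point whose first $m$ coordinates equal $\frac12$, whose next $\ell+1$ coordinates equal $\frac1{2(\ell+1)}$, and whose other coordinates vanish. By \eqref{eq:id}, all members of $\cK_{m,\ell}$, as well as the set $\{m+1,\dots,m+\ell+1\}$, are within squared distance
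\[
\frac m4+\frac1{4(\ell+1)}+\ell\le r
\]
of this point. So $M_n(x_n)>M_n^=(x_n)$ for large $n$.

Finally, suppose that $c\ge8$ and $\theta<1/(\ell+1)$, so that $\theta<\frac13$. The leading coefficient of $p_c$ is $|\cB|/\ell!$, where $\cB:=B(z,r-\ell)\subseteq2^{[d_c]}$. Since $M_n\ge M_n^=$, we have $|\cB|\ge2^m$. Also, $\rho(\cB)<(3m+1)/12$. The family $\cB$ is closed under deleting an element and under replacing an element by a smaller one.

We claim that $\{m+1\}\notin\cB$. Suppose otherwise. For $m=0,1,2$, the sets $\emptyset,\{1\},\dots,\{m+1\}$ would give $\rho(\cB)\ge\frac14,\frac12,\frac23$, respectively, which is too large. For $m=3$, the bound $\rho(\cB)<\frac56$ allows at most five singletons. As $|\cB|\ge8$, the family $\cB$ would then contain $\{1,2\}$, as well as $\{3\}$ and $\{4\}$. Using the point $(\frac25,\frac25,\frac3{10},\frac3{10},0,\dots,0)$ in \eqref{eq:var}, we would get $\rho(\cB)\ge\frac9{10}$, again too large. This proves the claim, and hence $\cB=2^{[m]}$.

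Put $\sigma:=\sum_{i\le m}(\frac12-z_i)\ge0$ and $w:=(\sum_{i>m}z_i^2)^{1/2}$. Since $[m]\in\cB$, we have $\sigma+w^2\le\theta/4$. If $B(z,r)$ had a member outside $\cK_{m,\ell}$, then it would have a member $S$ of size $\ell+1$ disjoint from $[m]$. By the Cauchy--Schwarz inequality,
\[
r\ge\|S-z\|^2\ge\frac m4-\sigma+w^2+\ell+1-2w\sqrt{\ell+1}.
\]
Together with $\sigma\le\theta/4-w^2$, this would give
\[
1\le\frac\theta2-2w^2+2w\sqrt{\ell+1}\le\sqrt{\theta(\ell+1)}<1,
\]
because the middle expression increases in $w$ on $[0,\sqrt\theta/2]$. So $B(z,r)\subseteq\cK_{m,\ell}$, and (ii) is proved.
\end{proof}

The lower bounds in Theorem~\ref{th:ack} concern local maxima only; the peaks constructed there are not claimed to attain $M_n(x)$. It would be interesting to know whether $d_c$ in Theorem~\ref{th:M} admits, for rational $c$, a primitive recursive bound in terms of the numerator and denominator of $c$. One may also ask whether $\cR$ is closed in $\R$, as the set of fusible numbers is.

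\end{document}
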